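\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\hl}{\hat\lambda}
\DeclareMathOperator{\ms}{ms}
\DeclareMathOperator{\rd}{rd}

\begin{document}
\title{A Sharp Threshold for Popularity Based Collaborative Filters at High Erasure Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study recommendation from an $n\times n$ binary rating matrix that is constant on unknown $k\times k$ blocks. Each rating is flipped with probability $p$ and erased with probability $1-c/n^\alpha$. For $\alpha<1/2$, Barman and Dabeer showed that a local popularity rule has vanishing bit error rate (BER) when $k\ge n^{\alpha-o(1)}$. Their rule fails for $\alpha>1/2$. For every $\alpha\in(1/2,1)$, we show that one-pass filters which iterate the popularity count have a sharp threshold at
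$$k^*=\frac{n^\alpha\log\log n}{c(1-2p)^2(1-\alpha)\log n}.$$
Above it, seven rounds suffice to recover the whole matrix in nearly linear time. At the threshold only $o(nr)$ ratings are observed, where $r=n/k$, while earlier guarantees for efficient algorithms need at least order $nr$. Below it, for $p>0$, every such filter has BER tending to $1/2$, even with unlimited computation. For $k=n^{\alpha-o(1)}$ below the threshold, the side information needed to restore a vanishing BER is $n^{2\alpha-1+o(1)}$ bits.
\end{abstract}

\section{Introduction}

A recommendation system has to find items that a user will like after seeing a small and noisy part of the user-item rating matrix. In the model of \cite{ADD}, the $n$ users and the $n$ items each fall into $r$ unknown clusters of size $k=n/r$, and the true rating depends only on the two clusters. A rating is flipped with probability $p$ and erased with probability $\epsilon=1-c/n^\alpha$. Barman and Dabeer \cite{BD1} analyzed the rule that recommends the item most popular among a user's nearest neighbors. For $\alpha<1/2$ its BER vanishes if $k\ge n^{\alpha-o(1)}$. In \cite{BD2} they improved this condition by clustering explicitly, again for $\alpha<1/2$. They also showed that for $\alpha>1/2$ and $k=o(n)$ the popularity rule has BER tending to $1/2$, even without noise.

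For $\alpha>1/2$ a typical pair of users has no rated item in common, and the efficient methods we know of rely on low rank instead. The spectral estimate of \cite{KMO} has small mean square error once the number of ratings is a large multiple of $nr$. Xu et al.\ \cite{Xu} recover the clusters by a convex program from order $nr\log n$ ratings, under an incoherence conjecture. Exhaustive search needs far fewer ratings \cite{Xu,Gao}. However, low-degree lower bounds for related Gaussian models \cite{LuoGao,EGV} suggest that for $r\ll\sqrt n$ an efficient method can gain at most logarithmic factors over the spectral one. (For the symmetric stochastic block model, the spectral bound is known to be beatable with $r\gg\sqrt n$ communities \cite{CMSW}.)

In this paper we show that repeated popularity counts work for every $\alpha\in(1/2,1)$, and we find exactly how many ratings they need.
\begin{itemize}
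\item A seven-round filter recovers the matrix from $(1+\delta)\,nr\log\log r/((1-2p)^2\log r)$ ratings, for any fixed $\delta>0$. This is a vanishing fraction of the $2nr-r^2$ parameters of a rank $r$ matrix, although $r\ll\sqrt n$.
\item With $1-\delta$ in place of $1+\delta$, no one-pass popularity filter does better than a random guess. This converse uses no complexity assumption.
\item Just below the threshold, we determine the exponent of the amount of side information that such a filter needs.
\end{itemize}

Several ingredients come from other problems. Unequal average degrees are known to help community detection \cite{ZMN}. Amplification by exponential weights is the mechanism of the hidden clique algorithm of \cite{DM}. Identifying all vertices through their links to a few extreme ones goes back to \cite{BES}. Our sample splitting is a form of the cloning in \cite{BBH}, and we use leave-one-out arguments as in \cite{AFWZ}. Bounding a whole class of iterative methods by one recursion is in the spirit of \cite{CMW}.

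Section \ref{sec:setup} defines the model and the filters, and Section \ref{sec:main} states the result. Section \ref{sec:proof} derives it from a sequence of lemmas, which are proved in Section \ref{sec:lemmas}. Section \ref{sec:con} concludes.

\section{Basic Setup}\label{sec:setup}

\subsection{The Model}
We use the model of \cite{BD1}, writing $+1$ for a like, $-1$ for a dislike and $0$ for an erasure. The rows (users) are partitioned into $r$ clusters $A_a$ and the columns (items) into $r$ clusters $B_b$, all of size $k$. For $(u,j)\in A_a\times B_b$ we have $\X(u,j)=\xi_{ab}$, where the $\xi_{ab}$ are independent uniform signs. The two partitions are uniformly random, independently of each other and of $\xi$. (Our positive results hold for any fixed partitions.) The observation $\Y$ arises from $\X$ by flipping each entry with probability $p<1/2$ and erasing it with probability $\epsilon$, all independently. The parameters $k,p,\epsilon$ are known. Logarithms are natural, and we put
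$$q:=1-\epsilon,\qquad \theta:=1-2p,\qquad \lambda:=kq\theta^2,\qquad \ell:=\log r.$$

\subsection{Popularity Filters}
A {\it batch} with parameters $(q_t,\theta_t)$ is a matrix $\Y_t$ generated like $\Y$, with $q_t,\theta_t$ in place of $q,\theta$. We write $\lambda_t:=kq_t\theta_t^2$ and $d_t:=nq_t$.

A (one-pass) {\it popularity filter} with $T$ rounds, $N$ labels and $S$ bits works on $T$ batches that are independent given $\X$. Their parameters are fixed in advance and satisfy $\sum_tq_t\le q$ and $\theta_t\le\theta$. Each round is designated in advance as a user round or an item round. User round $t$ proceeds as follows.
\begin{enumerate}
\item A coordinator broadcasts a message computed from all earlier counts.
\item Every item takes one of $N$ labels, as a function of its index, its own earlier counts and the messages so far.
\item Every user obtains its {\it counts}: for each label, the numbers of $+1$'s and of $-1$'s that it gave in $\Y_t$ to items with that label.
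\end{enumerate}
In an item round, users and items exchange roles. The messages have at most $S$ bits in total. At the end, an item $j(u)$ is named for every user $u$, as a function of all counts and messages. The BER is
$$P_e:=\frac1n\sum_{u=1}^n\Pr[\X(u,j(u))=-1].$$
All rules may be randomized and may use unlimited computation. We say that the filter has {\it side information} if the messages may also depend on $\X$.

The two steps of the algorithm in \cite{BD1} are counts of this kind. There the items are labeled by the ratings of user 1, and then the users are labeled by whether they are near neighbors. That algorithm reuses its data and serves one user, while a filter in our sense reads each batch once and serves all users. The batches we need can be produced from $\Y$.

\begin{lemma}[{\bf Splitting the ratings}]\label{lem:split}
If $\sum_tq_t\le q$ and $\sum_t\tanh^{-1}\theta_t\le\tanh^{-1}\theta$, then batches that are independent given $\X$ can be generated by randomizing each unerased entry of $\Y$ separately.
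\end{lemma}

\subsection{An Iterated Popularity Algorithm}
Given item weights $x\in\mathbb R^n$ in round $t$, user $u$ can form
$$V_u(x):=\sum_j\frac{\Y_t(u,j)x_j}{\sqrt{d_t}},\qquad \Pi_u(x):=\prod_j\Big(1+\frac{\Y_t(u,j)x_j}{\sqrt{d_t}}\Big).$$
These are functions of its counts if the weights serve as labels. Items form $V_j(\cdot)$ from user weights in the same way. Let $\rd(x)$ be the unbiased random rounding of $x$ to an adjacent point of $\{0,\pm1,\pm2,\pm4,\dots\}$. Note that $|\rd(x)|\le1+2|x|$.

For $\delta\in(0,1/2)$, set $\rho:=1+\delta/4$, $\tau:=\sqrt{2\rho\log\ell}$ and $K:=\lceil\ell^4\rceil$. Choose constants $\theta_1\in(0,\theta)$ and $\theta'>0$ with
$$(1+\delta/3)\theta_1^2\ge\rho\theta^2,\qquad \tanh^{-1}\theta_1+6\tanh^{-1}\theta'\le\tanh^{-1}\theta.$$
Choose $q_1$ so that $\lambda_1=\rho\log\ell/\ell$. Batches $2,\dots,7$ have parameters $(q',\theta')$ with $\lambda':=kq'\theta'^2=1/\ell$. Let $\pi:=kq'(1-q')^{k-1}$.

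\medskip\noindent
\fbox{\parbox{0.97\linewidth}{
\texttt{anchor\_algo}:
\begin{enumerate}
\item ({\bf Weigh the generous users}) In round 1, with $\mathbf 1$ the all-ones vector, compute
$$v_u=\rd\Big(\ell^{-\rho}\sum_{i=0}^{20}(-1)^i\binom{20}{i}\Pi_u\big(\tfrac{i\tau}{20}\mathbf 1\big)\Big).$$
\item ({\bf Amplify}) In rounds 2 to 5, compute in turn
$$x_j=\rd(V_j(v)),\quad w_u=\rd(\Pi_u(x)),\quad y_j=\rd(V_j(w)),\quad z_u=V_u(y).$$
\item ({\bf Select the anchors}) Sort the users by decreasing $z_u$. For $i\le K$, anchor $i$ is the set of users ranked $(i-1)k+1,\dots,ik$. Broadcast $K$ integer thresholds that delimit the anchors.
\item ({\bf Cluster and recommend}) In round 6, each item gets a {\it signature} in $\{0,\pm1\}^K$. Entry $i$ is its rating from anchor $i$ if there is exactly one such rating, and is 0 otherwise. Cluster the items, putting two together if the inner product of their signatures exceeds $\frac34K\pi^2\theta'^2$. Choose $K$ item clusters at random, and broadcast the index and signature of one member of each. In round 7, cluster the users in the same way, with these item clusters as anchors. To each user cluster, recommend a random item from an anchor to which it gave more $+1$'s than $-1$'s in round 7.
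\end{enumerate}}}
\medskip

If a weight or score exceeds $n$ in absolute value, or a step cannot be carried out, the algorithm recommends arbitrarily. It is therefore a popularity filter with 7 rounds, $O(\log^4n)$ labels, $O(\log^8n)$ bits and no side information.

\section{Main Result}\label{sec:main}

The main theorem of \cite{BD1} covers $\alpha<1/2$ and locates the critical cluster size up to a factor $n^{o(1)}$. The following theorem covers $\alpha>1/2$ and locates it up to a factor $1+o(1)$.

\begin{theorem}\label{thm:main}
Fix $\alpha\in(1/2,1)$, $c>0$, $p\in[0,1/2)$ and $\delta\in(0,1/2)$. Let $\epsilon=1-c/n^\alpha$ and
$$k^*:=\frac{n^\alpha\log\log n}{c(1-2p)^2(1-\alpha)\log n}.$$
\begin{itemize}
\item ({\bf Large cluster size}) If $(1+\delta)k^*\le k\le n^{1-\delta}$, then $P_e[\texttt{anchor\_algo}]\to0$. With probability tending to one, the algorithm finds both partitions exactly using $n^2(1-\epsilon)(\log n)^{O(1)}$ arithmetic operations, and a majority vote in each block of $\Y$ then recovers $\X$.
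\item ({\bf Small cluster size}) If $p>0$ and $n^{1-\alpha+\delta}\le k\le(1-\delta)k^*$, then every popularity filter with $T,N\le n^{o(1)}$ and $S\le kn^{\alpha-1-\delta}$ has $P_e\to1/2$, even if it has side information.
\item ({\bf Side information}) If $k=n^{\alpha-\gamma_n}$ with $0\le\gamma_n\to0$, then some popularity filter with side information, $T=4$, $N\le n^{o(1)}$ and $S\le n^{2\alpha-1+\delta}$ has $P_e\to0$.
\end{itemize}
\end{theorem}

Since $\X$ is recovered in the first part, every user can be given a liked item that it has not rated. So the BER also vanishes in the sense of \cite{BD1}. For $k=n^{\alpha-o(1)}$ below the threshold, the last two parts show that the exponent $2\alpha-1$ is exact. The second part concerns the filters of Section \ref{sec:setup}. We do not claim it for all polynomial time algorithms, and exhaustive search estimates $\X$ accurately well below $k^*$ \cite{Gao}.

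The value of $k^*$ can be explained as follows. By chance, some user clusters like $\sqrt{2\ell}$ standard deviations more items than average. Weights of unit mean square that depend on a user's average rating can give such a cluster a mean weight of about $e^{\lambda\ell}$. A trip from the users to the items and back returns a fraction of order $\lambda$ of this weight to the same cluster. The signal can therefore grow when $\lambda e^{\lambda\ell}\gg1$. The boundary is $\lambda\sim\log\ell/\ell$, which is $k\sim k^*$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\noindent{\bf Notation:}
We write w.h.p.\ for ``with probability tending to one''. Constants $C$ depend only on $\alpha,c,p,\delta$, and $n$ is large. In every part of the theorem, $\ell=\Theta(\log n)$. Let $W:=\xi/\sqrt r$ and $G:=WW^{\top}$. We treat the row and column clusters as $2r$ distinct indices, and $g_a$ is the sum of the row or column of $W$ with index $a$. The row clusters in decreasing order of $g_a$, with ties broken by index, are $a_1,a_2,\dots$.

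For $x\in\mathbb R^n$, let $\ms(x):=n^{-1}\sum_jx_j^2$, and let $\bar x\in\mathbb R^r$ list the averages of $x$ over the clusters. For a vector indexed by clusters, $\ms(f):=r^{-1}\sum_a|f_a|^2$. We write $f\approx f'$ if $\|f-f'\|_2\le n^{-\Omega(1)}$. Exponentials of vectors are entrywise.

\begin{lemma}[{\bf The block matrix}]\label{lem:block}
W.h.p.\ the following hold.
\begin{enumerate}
\item $\|W\|\le3$, $\max_{a\ne a'}|G_{aa'}|\le3\sqrt{\ell/r}$, $\max_ag_a^2\le2\ell+2\log\ell$, and the average of $e^{|g_a|}$ over the row clusters is at most 4.
\item With $K=\lceil\ell^4\rceil$, we have $g_{a_{K+1}}\ge(1-o(1))\sqrt{2\ell}$, and $g_{a_i}-g_{a_{i+1}}\ge\ell^{-9}$ for all $i\le K$.
\end{enumerate}
\end{lemma}

\subsection{Large cluster size}
Here $r/k\le n^{1-2\alpha+o(1)}$. Also $\lambda\ge(1+\delta/2)\log\ell/\ell$, because $\ell\sim(1-\alpha)\log n$ if $k\le n^\alpha$, and $\lambda\ge c\theta^2$ otherwise. Hence $q_1+6q'\le q$, and Lemma \ref{lem:split} supplies the batches. They satisfy $r/\ell\le d_t\le r$, so $q_t\le1/k$ and $\lambda_t\le1$.

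\smallskip\noindent{\bf Analysis of Steps 1 to 3:}
Put $s:=\tau\sqrt{\lambda_1}=\sqrt2\rho\log\ell/\sqrt\ell$, and define vectors indexed by the row clusters:
$$F_a:=\ell^{-\rho}\big(e^{sg_a/20}-1\big)^{20},\qquad M:=GF/\ell,\qquad \hat z:=Ge^M/\ell.$$
We show that the scores follow $\hat z$, and that the top entries of $\hat z$ are far apart.

\begin{lemma}[{\bf Effect of one round}]\label{lem:round}
Fix $\X$ satisfying Lemma \ref{lem:block} and weights $x$ chosen before round $t$. Let $\mu:=\sqrt{\lambda_t}W\bar x$. The following hold w.h.p., and likewise in item rounds with $W^\top$ in place of $W$.
\begin{enumerate}
\item If $\|x\|_\infty\le n^{o(1)}$, then $y_u=\rd(V_u(x))$ satisfies $\bar y\approx\mu$, $\ms(y)\le C(1+\ms(x))\log\ell$ and $\|y\|_\infty^2\le Cd_t(1+\ms(x))$.
\item If $\ms(x)\le\ell^{o(1)}$, $\|x\|_\infty^2\le\ell^{o(1)}d_t$ and $\max_a\mu_a\le o(\ell)$, then $y_u=\rd(\Pi_u(x))$ satisfies $\bar y\approx e^\mu$, $\ms(y)\le\exp(\ell^{o(1)})(1+\ms(e^\mu))$ and $\|y\|_\infty\le n^{o(1)}$.
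\item In Step 1, $\bar v\approx F$, $\ms(v)\le C\log\ell$ and $\|v\|_\infty\le n^{o(1)}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[{\bf The top scores are separated}]\label{lem:sep}
W.h.p.\ $\max_aM_a\le\ell^{1/4}$, $\ms(e^M)\le C$, and
$$\hat z_{a_i}-\hat z_a\ge\exp(\ell^{\delta/5})\qquad\text{for all } i\le K,\ a\notin\{a_1,\dots,a_i\}.$$
\end{lemma}

Apply parts 3, 1, 2 and 1 of Lemma \ref{lem:round} to the first four rounds. The relation $\approx$ is preserved by $W$ and $W^\top$, and also by exponentiation of entries that are at most $\ell^{1/4}+1$. So w.h.p.
$$\bar v\approx F,\qquad \bar x\approx W^\top F/\sqrt\ell,\qquad \bar w\approx e^M,\qquad \bar y\approx W^\top e^M/\sqrt\ell.$$
Along the way, $\ms(x)$ and $\|x\|_\infty^2/(nq')$ are $O(\log^2\ell)$, as part 2 requires. Next, $\ms(w)$, $\ms(y)$ and $\|y\|_\infty^2/(nq')$ are at most $\exp(\ell^{o(1)})$.

Given $y$, the score $z_u$ of $u\in A_a$ has mean $\hat z_a+o(1)$ and variance at most $\ms(y)$. It is a sum of independent terms bounded by $\|y\|_\infty/\sqrt{nq'}$. By Bernstein's inequality, w.h.p.\ $|z_u-\hat z_a|\le\exp(\ell^{o(1)})$ for all $a$ and $u\in A_a$. By Lemma \ref{lem:sep}, the anchors are then exactly $A_{a_1},\dots,A_{a_K}$.

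\smallskip\noindent{\bf Analysis of Step 4:}
We state this step in the generality needed for the third part of the theorem.

\begin{lemma}[{\bf A few anchors are enough}]\label{lem:anchor}
Let $k\ge n^{\alpha-o(1)}$, let $\theta'>0$ be constant, and let $n^{-o(1)}\le\lambda'\le1/\ell$ and $K=\lceil\ell^2/\lambda'^2\rceil$. If Step 4 is run with the anchors $A_{a_1},\dots,A_{a_K}$, then w.h.p.\ it finds both partitions and gives every user a liked item.
\end{lemma}

Thus $P_e\to0$. Each block of $\Y$ holds $k^2q\ge n^{\alpha-o(1)}$ ratings on average, so by the Chernoff bound all majority votes are correct w.h.p. Steps 1 to 3 take time nearly linear in the number of ratings. Step 4 takes a further $O(nrK)$ operations if each signature is compared with one representative of each cluster found so far. Since $n^2q\ge nr/\ell$, the first part of the theorem follows.

\subsection{Side information}
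We may assume $\delta<1-\alpha$. Take four batches with a small constant $\theta'$ and $\lambda'=\min\{1/\ell,kq\theta'^2/4\}$, and let $K$ be as in Lemma \ref{lem:anchor}. Then $K=n^{o(1)}$ and $q'=n^{-\alpha+o(1)}$. The coordinator broadcasts the names of $m:=\lceil n^{2\alpha-1+\delta/2}\rceil$ members of each of $A_{a_1},\dots,A_{a_K}$. (W.h.p.\ $\X$ determines the clusters.)

If item $j$ has exactly one rating from the named users in batch 1, and it comes from $A_{a_i}$, let $x^i_j$ be that rating. Otherwise let $x^i_j=0$. This takes $2K+1$ labels. Since $Kmq'\to0$, we have $\pi':=\Pr[x^i_j\ne0]\sim mq'$.

For $u\in A_a$, the sum $\sum_j\Y_2(u,j)x^i_j$ has bounded terms that are independent given $\X$. Its mean is $n\pi'q'\theta'^2G_{aa_i}$, and its variance is at most $n\pi'q'=n^{\delta/2+o(1)}$. By Lemma \ref{lem:block} and Bernstein's inequality, comparing it with $n\pi'q'\theta'^2/2$ identifies all the anchors w.h.p. Lemma \ref{lem:anchor} completes the proof, with $S=O((Km+K^2)\log n)$ bits in all.

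\subsection{Small cluster size}
Put
$$\gamma:=\frac{\delta}{20},\qquad \hl:=(1-10\gamma)\frac{\log\ell}{\ell},\qquad \eta^2:=n^{\alpha-1-\delta/2}.$$
We have $\sum_t\lambda_t\le\lambda\le\hl$. Indeed $\ell\sim(1-\alpha)\log n$ if $k\ge n^\alpha/\log^2n$, and $\lambda=O(1/\log^2n)$ otherwise. The hypotheses also give
\begin{equation}\label{eq:eta}
q\le1/k,\qquad k\eta^2\ge n^{\delta/2}\max\{1,S\},\qquad \lambda r\eta^2\le nq\eta^2=cn^{-\delta/2}.
\end{equation}
Our bounds are uniform over filters, so we fix the coins of the filter and treat it as deterministic. Definitions made for users apply equally to items.

\smallskip\noindent{\bf Describing the counts:}
The {\it profile} of a user cluster in a user round lists, for each label, how many items with that label the cluster likes and dislikes in $\X$. Given the past and $\X$, the users' counts are independent, with laws determined by the profiles. We therefore generate the counts of a user from its cluster's profile and a private uniform variable for that round. These variables are independent of each other, of $\xi$ and of the partitions.

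Suppose that $n_{ti}>0$ items have label $i$ in round $t$. Let $m_{a,ti}$ be the average true rating that cluster $a$ gives them. A user's {\it history} is the list of its counts so far. Let $P_a$ be the law on histories under which the counts are independent Poisson variables with means $q_tn_{ti}(1\pm\theta_tm_{a,ti})/2$. Let $P_0$ be the same law with every $m_{a,ti}$ replaced by 0. We write $\E_a,\E_0$ for the expectations, in which the realized profiles are held fixed. Define
$$L_a:=dP_a/dP_0,\qquad \phi_a:=\big(\theta_t\sqrt{q_tn_{ti}}\;m_{a,ti}\big)_{t,i},$$
where $t$ ranges over the user rounds so far. The Poisson generating function gives
\begin{equation}\label{eq:kernel}
\E_0[L_aL_{a'}]=\exp\langle\phi_a,\phi_{a'}\rangle .
\end{equation}

Now consider a round in which the users take labels. Let $x_a(i)$ be the fraction of $A_a$ that takes label $i$. Let $\chi_i$ map a history to the fraction of the $n$ users whose rule would choose $i$ on that history, given the actual messages. Rules are extended arbitrarily to impossible histories. Thus $\chi_i\ge0$ and $\sum_i\chi_i=1$. Put $\nu_a(i):=\E_a\chi_i$ and $\nu_0(i):=\E_0\chi_i$.

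\begin{lemma}[{\bf Label frequencies}]\label{lem:freq}
W.h.p., $\big|\sqrt{x_a(i)}-\sqrt{\nu_a(i)}\big|\le\eta$ for all rounds, clusters and labels.
\end{lemma}

\noindent{\bf Bounding all filters at once:}
For $x$ in a real Hilbert space, let $\cE(x):=\bigoplus_{h\ge1}x^{\otimes h}/\sqrt{h!}$, so that $\langle\cE(x),\cE(y)\rangle=e^{\langle x,y\rangle}-1$. The derivative of $\cE$ at $x$ in direction $v$ has squared norm $e^{|x|^2}(|v|^2+\langle x,v\rangle^2)$. Hence, on the ball of radius $R_a:=\hl^{1/2}|g_a|+2$, the map $\cE$ is Lipschitz with constant
$$D_a:=(1+R_a^2)^{1/2}e^{R_a^2/2}.$$
Let $D$ be the diagonal matrix of the $D_a$, and let $\|e\|_D^2:=\sum_aD_a|e_a|^2$.

Let $H$ be a separable infinite dimensional Hilbert space with a unit vector $\omega$. We identify $\bigoplus_{h\ge1}H^{\otimes h}$ with $\omega^\perp$ by a fixed isometry, so that $\cE$ maps $H$ into $\omega^\perp$. Define a $2r\times2r$ matrix $U$ by
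$$U_{ab}:=W_{ab}-g_a/r,\qquad U_{ba}:=W_{ab}-g_b/r$$
for row clusters $a$ and column clusters $b$, with zeros elsewhere. Its blocks are $W$ and $W^\top$ with their rows centered. So its rows sum to zero, $\|U\|\le\|W\|$, and its entries are at most $2/\sqrt r$ in absolute value. Put $\kappa:=(\hl\ell^\gamma)^{1/2}$.

\begin{lemma}[{\bf A bounded fixed point}]\label{lem:fix}
W.h.p.\ $\max_aD_a\le\ell$ and $\kappa\|D^{1/2}UD^{1/2}\|\le1/2$, and there are vectors $\psi_a\in H$, depending only on $\xi$, such that
\begin{equation}\label{eq:fix}
\psi_a=\hl^{1/2}g_a\omega+\kappa\sum_bU_{ab}\cE(\psi_b),\qquad |\psi_a|\le R_a-1,\qquad \ms(\psi)\le19\hl .
\end{equation}
\end{lemma}

\begin{lemma}[{\bf No filter exceeds the fixed point}]\label{lem:dom}
On the events of Lemmas \ref{lem:block}, \ref{lem:freq} and \ref{lem:fix}, we have $\ms(\phi)\le20\hl$ after every round.
\end{lemma}

\noindent{\bf The probability of error:}
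Condition on $\xi$ satisfying Lemma \ref{lem:block}, on the column partition, and on the private variables of the items. Let $\mathcal L$ be the list of all profiles and messages. It has $\exp(O(rTN\log n+S))=e^{o(n)}$ possible values, and it determines $\phi$.

Fix a value of $\mathcal L$ with $\ms(\phi)\le20\hl$. Consider the experiment in which all counts are generated from this fixed list, and the final rule is applied to them. Its outcome agrees with the real one whenever the real list has this value.

For now, let the users choose their clusters independently and uniformly. Then the pairs (cluster, history) of the users are i.i.d. The history of a user in cluster $a$ has a law $P'_a$ with $\|P'_a-P_a\|_1\le4Nq$ (see the proof of Lemma \ref{lem:freq}). By \eqref{eq:kernel},
$$\|P_a-P_0\|_1\le\min\big\{2,(e^{|\phi_a|^2}-1)^{1/2}\big\}\le2|\phi_a|.$$
Let $\Delta_u\in[0,2]$ be the $L^1$ distance between the posterior law of the cluster of $u$ and the uniform law. Then
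$$\E\Delta_u\le\frac2r\sum_a\|P'_a-P_0\|_1\le4(20\hl)^{1/2}+8Nq=o(1).$$
Given all histories, the signs $\X(u,j(u))$ are independent. Their means are at most $\Delta_u+\max_b|g_b|/\sqrt r$ in absolute value. Let $\Sigma$ be their sum. By Hoeffding's lemma and the independence of the $\Delta_u$, we have $\E e^{\pm\beta\Sigma}\le e^{n(\beta^2/2+o(1))}$ for fixed $\beta\in(0,1)$. Therefore
$$\Pr[|\Sigma|\ge\beta n]\le2e^{-n(\beta^2/2-o(1))}.$$

Equal cluster sizes are the most likely outcome, so conditioning on them costs a factor of at most $(n+1)^r=e^{o(n)}$. A union bound over $\mathcal L$ costs another $e^{o(n)}$. With Lemma \ref{lem:dom}, this shows that $\Sigma/n\to0$ in probability in the real process. Hence $P_e\to1/2$, and Theorem \ref{thm:main} is proved.

\section{Proofs of lemmas}\label{sec:lemmas}
Besides the usual scalar concentration inequalities, we use the following facts.
\begin{itemize}
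\item[(F1)] $\|W\|\to2$ in probability \cite{YBK}. An $m\times m$ matrix of independent uniform signs has norm at most $C(\sqrt m+t)$ with probability at least $1-2e^{-t^2}$ \cite[Theorem 4.4.5]{Ver}.
\item[(F2)] For vectors $v_i$ in a Hilbert space and independent uniform signs $\sigma_i$, $\Pr[|\sum_i\sigma_iv_i|\ge t]\le2\exp(-t^2/(2\sum_i|v_i|^2))$ \cite{Pin}.
\item[(F3)] The binomial law $B(m,q)$ is within total variation distance $q$ of the Poisson law with mean $mq$ \cite{BH}.
\item[(F4)] For fixed $x>0$, $\Pr[g_a\ge x\sqrt{2\ell}]=r^{-x^2+o(1)}$ \cite[Ch.~VII]{Fel}.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:split}}
Let $P_\pm$ be the required law on $\{0,\pm1\}^T$ of the $T$ copies of an entry with true value $\pm1$. The condition on the $\theta_t$ bounds the likelihood ratio, and gives $|P_+-P_-|\le\theta(P_++P_-)$ pointwise. Map an erasure to the zero vector. Map an observed $\pm1$ to the vector $y\ne0$ with probability
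$$\frac{P_+(y)+P_-(y)}{2q}\pm\frac{P_+(y)-P_-(y)}{2q\theta},$$
and to the zero vector otherwise. These numbers are nonnegative and sum to $(1-\prod_t(1-q_t))/q\le1$. A true value $x$ is observed as $\pm1$ with probability $q(1\pm\theta x)/2$, so the output has law $P_x$.

\subsection{Proof of Lemma \ref{lem:block}}
1) The first three bounds follow from (F1), (F2) and union bounds. The last follows from Chebyshev's inequality, since $\E e^{|g_a|}\le2\sqrt e<4$ and $\E e^{2|g_a|}\le2e^2$.

2) The values of $g_a$ are spaced $2/\sqrt r$ apart. In $[0,3\sqrt\ell]$ their probabilities decrease, with consecutive ratios $1-O(\sqrt{\ell/r})$. Hence
$$\Pr[g_a=x]\le C\sqrt{\ell/r}\,\Pr[g_a\ge x]\qquad\text{for }x\in[0,2\sqrt\ell].$$
With (F4), this gives a value $x_0\sim\sqrt{2\ell}$ such that $2K\le r\Pr[g_a\ge x_0]\le3K$. W.h.p.\ more than $K$ rows have $g_a\ge x_0$. The expected number of pairs of distinct rows with $x_0\le g_a\le g_{a'}<g_a+\ell^{-9}$ is at most
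$$3K\cdot(\ell^{-9}\sqrt r+1)\cdot C\sqrt{\ell/r}\cdot3K=O(\ell^{-1/2}).$$

\subsection{Proof of Lemma \ref{lem:round}}
In each part the outputs $y_u$ are independent, so $\E\|\bar y-\E\bar y\|_2^2\le(r/k)\E\ms(y)$. Suppose that $\E\ms(y)\le n^{o(1)}$. Then Markov's inequality gives $\bar y\approx\E\bar y$ and $\ms(y)\le\log\ell\cdot\E\ms(y)$ w.h.p. It remains to compute two moments and to bound $\|y\|_\infty$. Let $u\in A_a$.

1) We have $\E V_u=\mu_a$ and $\E V_u^2\le\mu_a^2+\ms(x)$, and $\ms(\mu)\le9\ms(x)$. By Bernstein's inequality, w.h.p.\ for all $u$,
$$\sum_j|\Y_t(u,j)x_j|\le2d_t\sqrt{\ms(x)}+C\|x\|_\infty\log n\le d_t\big(2\sqrt{\ms(x)}+1\big).$$

2) Put $e_j:=x_j/\sqrt{d_t}$, so that $q_t\sum_je_j^2=\ms(x)$ and $q_t\theta_t\sum_j\X(u,j)e_j=\mu_a$. Multiplying the moments of the independent factors gives
\begin{equation}\label{eq:mom}
\E\Pi_u=e^{\mu_a+O(q_t\ms(x))},\qquad \E\Pi_u^2\le e^{2\mu_a+\ms(x)}.
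\end{equation}
For each fixed even $h$, it also gives
$$\E\Pi_u^h\le\exp\big(h\mu_a+2^h(1+\|e\|_\infty)^h\ms(x)\big)\le n^{o(1)}.$$
Since $q_t\le1/k$, we get $\|\E\bar y-e^\mu\|_2\le n^{o(1)}\sqrt r/k$. The bound on $\ms(y)$ follows from \eqref{eq:mom}. The $h$th moment shows that $\|y\|_\infty\le n^{2/h}$ w.h.p., and $h$ is arbitrary.

3) Apply these formulas to $x=(i\tau/20)\mathbf 1$, for which $\mu_a=isg_a/20$ and $\ms(x)\le\tau^2$. The binomial theorem gives $\E\bar v\approx F$. Since $e^{\tau^2}=\ell^{2\rho}$, we have $\E v_u^2\le Ce^{2s|g_a|}$, so $\E\ms(v)\le C$ by Lemma \ref{lem:block}. The bound on $\|v\|_\infty$ follows as in part 2.

\subsection{Proof of Lemma \ref{lem:sep}}
For each row $a$, let $f^a$ be a vector indexed by the other rows and determined by them. Apply (F2) to the signs in row $a$, and use $\|W\|\le3$. This shows that w.h.p., for all $a$,
\begin{equation}\label{eq:loo}
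\Big|\sum_{a'\ne a}G_{aa'}f^a_{a'}\Big|\le6\sqrt{\ell\ms(f^a)}.
\end{equation}

We have $0\le F_a\le\ell^{-\rho}(s|g_a|)^{20}e^{s|g_a|}$. So Lemma \ref{lem:block} gives $\ms(F)\le C\ell^{-2\rho}s^{40}\le\ell^{-22}$. Since $G_{aa}=1$, \eqref{eq:loo} yields
\begin{equation}\label{eq:M}
|M_a-F_a/\ell|\le\ell^{-11}\qquad\text{for all }a.
\end{equation}
If $g_a\le\sqrt\ell$, then $F_a\le\ell^{(\sqrt2-1)\rho}\le\ell$. For all $a$ we have $F_a\le\ell^{\rho+o(1)}$, with equality for $a_1,\dots,a_{K+1}$. As $\rho<9/8$, it follows that $M_a\le\ell^{1/4}$ and $M_a\le2+|g_a|/2$. Lemma \ref{lem:block} then gives $\ms(e^M)\le C$.

For $a'\ne a$, the number $M^a_{a'}:=M_{a'}-G_{a'a}F_a/\ell$ does not depend on row $a$. It is within $3\ell^{3/4}/\sqrt r$ of $M_{a'}$. Applying \eqref{eq:loo} to $f^a=e^{M^a}$, we obtain
\begin{equation}\label{eq:z}
|\ell\hat z_a-e^{M_a}|\le C\sqrt\ell+C\sqrt{\frac{\ell}{r}}\cdot\frac{\ell^{3/4}}{\sqrt r}\sum_{a'}e^{M_{a'}}\le\ell^2.
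\end{equation}

As a function of $g_a$, $F_a$ is at most 1 on $(-\infty,0]$ and is increasing on $[0,\infty)$. Its derivative is at least $sF_a\ge1$ for $g_a\ge g_{a_{K+1}}$. Let $i\le K$ and $a\notin\{a_1,\dots,a_i\}$. Lemma \ref{lem:block} gives $F_{a_i}-F_a\ge\ell^{-9}$, so $M_{a_i}-M_a\ge\ell^{-10}/2$ by \eqref{eq:M}. Since $M_{a_i}=\ell^{\delta/4+o(1)}$, we get
$$e^{M_{a_i}}-e^{M_a}\ge\tfrac14\ell^{-10}\exp(\ell^{\delta/4+o(1)}).$$
The claim now follows from \eqref{eq:z}.

\subsection{Proof of Lemma \ref{lem:anchor}}
Given the row sums, the rows of $\xi$ are independent and each is exchangeable. For $b\ne b'$, the product $\xi_{ab}\xi_{ab'}$ has conditional mean $(g_a^2-1)/(r-1)=o(1)$. Since $K\ge\ell^4$, Hoeffding's inequality shows that w.h.p.
$$\sum_{i\le K}\xi_{a_ib}\xi_{a_ib'}\le K/2\qquad\text{for all }b\ne b'.$$

Given $\X$, the signature entries are independent. Entry $i$ of an item in $B_b$ is nonzero with probability $\pi\ge\lambda'/2$ and has mean $\pi\theta'\xi_{a_ib}$. So the inner product for two distinct items has mean $K\pi^2\theta'^2$ if they share a cluster, and at most half of that otherwise. Its variance is at most $K\pi^2$. By Bernstein's inequality, a comparison is wrong with probability $e^{-\Omega(K\pi^2)}=e^{-\Omega(\ell^2)}$. Hence all comparisons are right w.h.p., and each item can tell from the broadcast which chosen cluster, if any, contains it.

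The $K$ chosen item clusters are independent of $\xi$, so the same argument applies to the users. With probability at least $1-r2^{-K}$, every row of $\xi$ has a $+1$ in a chosen column. Each block holds $k^2q'\ge n^{\alpha-o(1)}$ ratings of batch 7 on average, so all the votes are correct w.h.p.

\subsection{Proof of Lemma \ref{lem:freq}}
Fix a round, a label $i$, a sequence of messages, and a sequence of profiles for one cluster. Let $I_u$ indicate that user $u$ would choose $i$ under these messages, if its counts were generated from these profiles. The $I_u$ are independent of each other and of the partition. Let $\nu':=n^{-1}\sum_u\E I_u$.

Since $A_a$ is a uniform $k$-subset, Maclaurin's inequality for elementary symmetric means gives
$$\E\exp\Big(\beta\sum_{u\in A_a}I_u\Big)\le\big(1+\nu'(e^\beta-1)\big)^k\qquad\text{for all }\beta\in\mathbb R.$$
So the Chernoff bounds for $B(k,\nu')$ apply to $x:=k^{-1}\sum_{u\in A_a}I_u$. The binary relative entropy of $x$ from $\nu'$ is at least $(\sqrt x-\sqrt{\nu'})^2$. Therefore
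$$\Pr\big[|\sqrt x-\sqrt{\nu'}|>\eta/2\big]\le2e^{-k\eta^2/4}.$$
There are $\exp(O(S+TN\log n))$ choices of $a$ and of the data we fixed. By \eqref{eq:eta}, w.h.p.\ the deviation is at most $\eta/2$ for all of them, and in particular for the realized ones.

In round $t$, a user's counts are a randomized function of at most $2N$ independent binomials with success probability $q_t$. These are the numbers of rated items with a given label and a given true rating. Replacing them by Poisson variables produces $P_a$. By (F3), this changes the law of the history by at most $2Nq$ in total variation. Hence $|\sqrt{\nu'}-\sqrt{\nu_a(i)}|\le\sqrt{2Nq}\le\eta/2$, by \eqref{eq:eta}.

\subsection{Proof of Lemma \ref{lem:fix}}
1) {\it The weighted norm.} By Lemma \ref{lem:block}, $D_a\le\ell^{1-10\gamma+o(1)}$ for all $a$. This is where the constant in $k^*$ enters. Call $a$ exceptional if $g_a^2>\gamma\ell$. All other clusters have $D_a\le\ell^\gamma$. By (F2) and Markov's inequality, w.h.p.\ at most $m:=\lceil r^{1-\gamma/3}\rceil$ clusters are exceptional. Since $\ms(g)\le2\|W\|^2\le18$, it follows that
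\begin{equation}\label{eq:D}
r^{-1}\sum_aD_a(1+g_a^2)\le C\ell^\gamma.
\end{equation}
By (F1) and a union bound, w.h.p.\ every $m\times m$ submatrix of $W$ has norm at most $C\sqrt{m\ell/r}$.

Split $W$ into four blocks according to which rows and columns are exceptional, and multiply on both sides by $D^{1/2}$. The doubly exceptional block then has norm $o(1)$. The other three have norm at most $\ell^{(1-9\gamma)/2+o(1)}$. The rank one centering terms in $U$ contribute $O(\ell^\gamma)$, by \eqref{eq:D}. Since $\kappa=\ell^{(\gamma-1)/2+o(1)}$, we get $\kappa\|D^{1/2}UD^{1/2}\|\le\ell^{-4\gamma+o(1)}\le1/2$. For vectors with entries in Hilbert spaces, this implies
\begin{equation}\label{eq:contr}
\kappa\|U\Delta\|_D\le\tfrac12\|e\|_D\qquad\text{whenever }|\Delta_a|\le D_a|e_a|\text{ for all }a.
\end{equation}

2) {\it A clipped equation.} Let $[\cdot]$ be the projection onto the unit ball of $\omega^\perp$. Consider the equation
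$$\psi_a=\hl^{1/2}g_a\omega+\big[\kappa(UE)_a\big],\qquad E_b:=\cE(\psi_b).$$
By \eqref{eq:contr}, its right side is a contraction on the set where $|\psi_a|\le R_a$ for all $a$. So iteration from zero converges to a solution, which satisfies $|\psi_a|\le R_a-1$. Moreover,
$$\ms(\psi)\le18\hl+9\kappa^2\ms(E),\qquad \ms(E)\le\ell^{2\gamma}\ms(\psi)+r^{-\gamma/4},$$
where the last term accounts for the exceptional clusters. As $\kappa^2\ell^{2\gamma}\to0$, we obtain $\ms(\psi)\le19\hl$ and $\ms(E)\le20\hl\ell^{2\gamma}$.

3) {\it The clipping is inactive.} Fix a row cluster $a$ (columns are symmetric). Set row $a$ of $\xi$ to zero, and define $g',U',\psi',E'$ from the new matrix. Here $\psi'$ is the limit of the iteration from zero, or is zero if there is no limit. These objects are independent of row $a$.

We have $g'_a=0$ and $|g'_b-g_b|\le r^{-1/2}$ for $b\ne a$. Zeroing a row does not increase the norm of any submatrix. So on the events above, parts 1 and 2 apply to the new matrix with the same weights $D$. In particular $E'_a=0$ and $\ms(E')\le20\hl\ell^{2\gamma}$.

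Now $(UE')_a=r^{-1/2}\sum_b\xi_{ab}(E'_b-\bar E')$, where $\bar E'$ is the average over the column clusters. By (F2), w.h.p.\ for every choice of $a$,
\begin{equation}\label{eq:fresh}
\kappa|(UE')_a|\le2\kappa\sqrt{\ell\ms(E')}\le\ell^{(3\gamma-1)/2+o(1)}=o(1).
\end{equation}
Subtracting the two clipped equations and using \eqref{eq:contr} gives
$$\tfrac12\|\psi-\psi'\|_D\le\hl^{1/2}\|g-g'\|_D+\kappa\|(U-U')E'\|_D.$$
The vector $(U-U')E'$ equals $(UE')_a$ at $a$ and vanishes at the other rows. At a column $b$, it equals $-W_{ab}$ times the average of $E'$ over the rows. By \eqref{eq:D} and \eqref{eq:fresh},
$$\|\psi-\psi'\|_D\le C\sqrt{D_a\log\ell}\le\ell^{1/2-5\gamma+o(1)}.$$
Finally,
$$\kappa|(UE)_a|\overset{(a)}{\le}o(1)+\frac{2\kappa}{\sqrt r}\sum_bD_b|\psi_b-\psi'_b|\overset{(b)}{\le}o(1)+C\kappa\ell^{\gamma/2}\|\psi-\psi'\|_D=o(1),$$
where (a) uses \eqref{eq:fresh} and the bound on the entries of $U$, and (b) uses the Cauchy--Schwarz inequality and \eqref{eq:D}. So no entry is clipped, and \eqref{eq:fix} holds.

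\subsection{Proof of Lemma \ref{lem:dom}}
The argument is deterministic. Let $\zeta:=n^{-\delta/8}$. In a given round, let $x(i)$ be the average of $x_a(i)$ over the $r$ clusters that take labels. Call label $i$ {\it common} if $x(i)\ge\eta^2$, and {\it rare} otherwise. Unused labels are discarded. Let $\phi^t_b$ be the coordinates added to $\phi_b$ in round $t$. We prove two claims by induction on $t$.
\begin{itemize}
\item[(I)] In round $t$, $\max_ax_a(i)\le\sqrt r\,x(i)$ for every common label $i$.
\item[(II)] There is a linear map $Z_t$ on $H$, of norm at most 1, such that $\phi^t_b=(\lambda_t/\hl)^{1/2}Z_t\psi_b+e^t_b$ with $\|e^t\|_D\le(\lambda_t/\lambda)^{1/2}\zeta$.
\end{itemize}
Recall that $\sum_t\lambda_t\le\lambda\le\hl$. Stacking (II) over the rounds so far gives
\begin{equation}\label{eq:stack}
\phi_a=Z\psi_a+e_a,\qquad \|Z\|\le1,\qquad \|e\|_D\le\zeta,
\end{equation}
with one map $Z$ for the rows and one for the columns. This implies $|\phi_a|\le R_a$ and $\ms(\phi)\le20\hl$, and so the lemma follows from (II).

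Assume both claims for all rounds before $t$. By symmetry, suppose that the users take labels in round $t$.

1) {\it Lower tail of $L_a$.} For real $h$,
\begin{equation}\label{eq:Lh}
\log\E_0L_a^h=\sum_{t',i,\pm}\frac{q_{t'}n_{t'i}}2\big((1+y)^h-1-hy\big),\qquad y=\pm\theta_{t'}m_{a,t'i},
\end{equation}
where $t'$ ranges over the earlier user rounds. For a common label of such a round, $m_{a,t'i}=\sum_bW_{ab}x_b(i)/(\sqrt r\,x(i))$. So (I) gives $\sum_am_{a,t'i}^2\le9\sqrt r$. Thus all but $9TN\sqrt r\log^2n=o(r)$ row clusters have $|m_{a,t'i}|\le1/\log n$ on all common labels. By Markov's inequality, at least $r/3$ of them also have $|\phi_a|^2\le40\hl$.

For such an $a$, take $h=-\log n/\sqrt{\log\ell}$ in \eqref{eq:Lh}. The common labels contribute at most $Ch^2|\phi_a|^2=O(\log n)$. The rare labels contribute at most $Nnq\eta^2((1-\theta)^h+|h|)=o(1)$, by \eqref{eq:eta} and because $p>0$. Markov's inequality now gives $P_0[L_a<e^{-C\sqrt{\log\ell}}]\le1/n$.

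Hence $\nu_0(i)\le\ell^{o(1)}\nu_a(i)+1/n$ for each label $i$ of round $t$. Lemma \ref{lem:freq} gives $\nu_a(i)\le2x_a(i)+2\eta^2$, and $1/n\le\eta^2$. Averaging over these clusters, we obtain
\begin{equation}\label{eq:low}
\nu_0(i)\le\ell^{o(1)}(x(i)+\eta^2).
\end{equation}

2) {\it Upper tail of $L_a$.} For a fixed integer $h\ge2$ and any row cluster $a$, \eqref{eq:Lh} gives $\E_0L_a^h\le\exp(2^hR_a^2)=n^{o(1)}$. By H\"older's inequality,
$$\nu_a(i)\le n^{o(1)}\nu_0(i)^{1-1/h}\le n^{1/h+o(1)}(\nu_0(i)+1/n).$$
Since $h$ is arbitrary, Lemma \ref{lem:freq} and \eqref{eq:low} yield
\begin{equation}\label{eq:up}
\max_ax_a(i)\le n^{o(1)}(x(i)+\eta^2).
\end{equation}
This proves (I). We used only (I) and (II) from the earlier rounds, so the $o(1)$ terms do not depend on $t$.

3) {\it The label frequencies are nearly linear in $\cE(\phi_a)$.} By \eqref{eq:kernel}, the vectors $\cE(\phi_a)$ have the same inner products as the functions $L_a-1\in L^2(P_0)$. So some linear map $J$ of norm at most 1 sends each $\cE(\phi_a)$ to $L_a-1$. Define $(\Lambda v)_i:=\E_0[\chi_iJv]/\sqrt{x(i)}$ for common $i$, and $(\Lambda v)_i:=0$ for rare $i$. By the Cauchy--Schwarz inequality and \eqref{eq:low},
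$$|\Lambda v|^2\le\sum_{i\text{ common}}\frac{\nu_0(i)}{x(i)}\E_0[\chi_i(Jv)^2]\le\ell^\gamma|v|^2.$$

Let $f_a:=(x_a(i)/\sqrt{x(i)})_i$. Let $f_0$ have entries $\nu_0(i)/\sqrt{x(i)}$ on common labels and 0 on rare ones. Define $\varepsilon_a$ by
\begin{equation}\label{eq:f}
f_a=f_0+\Lambda\cE(\phi_a)+\varepsilon_a.
\end{equation}
For a common label, $\varepsilon_a(i)=(x_a(i)-\nu_a(i))/\sqrt{x(i)}$. Lemma \ref{lem:freq} gives $|x_a(i)-\nu_a(i)|\le\eta(2\sqrt{x_a(i)}+\eta)$, so $\sum_a\varepsilon_a(i)^2\le10r\eta^2$. For a rare label, \eqref{eq:up} gives $\sum_a\varepsilon_a(i)^2\le r\max_ax_a(i)\le n^{o(1)}r\eta^2$. Thus $\sum_a|\varepsilon_a|^2\le n^{o(1)}r\eta^2$.

4) {\it Comparison with the fixed point.} The average of the $f_a$ is the unit vector $\bar f=(\sqrt{x(i)})_i$, and $\langle f_a,\bar f\rangle=1$ for all $a$. From the definition of $\phi_b$,
$$\phi^t_b=\sqrt{\lambda_t}\sum_aW_{ab}f_a=\sqrt{\lambda_t}\Big(g_b\bar f+Q\sum_aU_{ba}f_a\Big),$$
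where $Q$ is the projection onto $\bar f^\perp$. Inserting $Q$ changes nothing, because $\sum_aU_{ba}=0$. For the same reason, $f_0$ drops out when we substitute \eqref{eq:f}.

With $Z$ from \eqref{eq:stack}, let $\Gamma:=\bigoplus_{h\ge1}Z^{\otimes h}$. Then $\|\Gamma\|\le1$ and $\Gamma\cE(\psi_a)=\cE(Z\psi_a)$. Define $Z_t\omega:=\bar f$, and $Z_t:=\ell^{-\gamma/2}Q\Lambda\Gamma$ on $\omega^\perp$. The two images are orthogonal, so $\|Z_t\|\le1$. By \eqref{eq:fix} and \eqref{eq:f}, the identity in (II) holds with
$$e^t_b=\sqrt{\lambda_t}\,Q\sum_aU_{ba}\Big(\Lambda\big(\cE(\phi_a)-\cE(Z\psi_a)\big)+\varepsilon_a\Big).$$
Both $\phi_a$ and $Z\psi_a$ lie in the ball of radius $R_a$, so $|\cE(\phi_a)-\cE(Z\psi_a)|\le D_a|e_a|$. Therefore
$$\|e^t\|_D\overset{(a)}{\le}\Big(\frac{\lambda_t}{\hl}\Big)^{1/2}\frac\zeta2+n^{o(1)}\sqrt{\lambda_tr\eta^2}\overset{(b)}{\le}\Big(\frac{\lambda_t}{\lambda}\Big)^{1/2}\Big(\frac\zeta2+n^{-\delta/4+o(1)}\Big)\le\Big(\frac{\lambda_t}{\lambda}\Big)^{1/2}\zeta,$$
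where (a) uses \eqref{eq:contr} for the first term and $\|U\|\le3$, $D_b\le\ell$ for the second, and (b) uses \eqref{eq:eta}. This proves (II) and completes the induction.

\section{Conclusion}\label{sec:con}
Popularity counts remain useful when typical pairs of users share no rated item. For every $\alpha\in(1/2,1)$, a few rounds of them recover the rating matrix from $o(nr)$ ratings, and $k^*$ is the exact threshold for one-pass filters. We do not know whether some other polynomial time algorithm succeeds below $k^*$. The boundary case $\alpha=1/2$ and the converse for $p=0$ are also left open.

\end{document}
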